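# The Range of Seq2Tens: A Chen–Chow Theorem by Jordan Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

The Seq2Tens map of Toth, Bonnier and Oberhauser sends a sequence to the tensor series $(1+x_1)\cdots(1+x_L)$. We ask which series arise in this way. For the path signature, the answer is a free Lie algebra. For Seq2Tens we show that it is governed by the free special Jordan algebra, and we determine all polynomial identities among the features. A fraction of about $1-1/m$ of the coordinates of degree $m$ are algebraically independent, against $1/m$ for the signature. Nevertheless, the two representations share very little. In the plane, Seq2Tens features of any fixed order $M\ge3$ determine three levels of the signature and nothing more about it. In every dimension they determine only a finite-dimensional part, whose dimension is bounded independently of the order.

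## 1 Introduction

A feature map for sequences is used at a fixed truncation order, while the sequences it receives can be arbitrarily long. It is then important to know which features are redundant and which information is lost. For the path signature, the Chen–Chow theorem gives a complete account of the redundancy: the logarithms of truncated signatures are exactly the truncated Lie polynomials.

Toth et al. (2021) replace the factors $\exp(x_i)$ of the signature by $1+x_i$. The resulting map, Seq2Tens, has cheap low-rank functionals and converges to the signature at high sampling frequency. However, it does not satisfy the shuffle identities, and to our knowledge its range has not been described.

**Contribution.** We prove a Chen–Chow theorem for Seq2Tens. We then use it to

1. count the algebraically independent features;
2. decide exactly which pairs of signatures Seq2Tens always distinguishes, with or without a time coordinate;
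3. exhibit a function that two stacked layers compute and that one layer cannot compute at any order.

The main step is to identify the Lie algebra generated by the symmetric tensors. It turns out to be built from the *anticommutator* $ab+ba$.

**Outline.** Section 2 describes the range. Section 3 compares Seq2Tens with the signature, and Section 4 applies the comparison to stacked layers. Section 5 discusses earlier work and what remains open. The appendices contain the proofs of the theorems.

## 2 Describing the range by Jordan multiplication

Let $V=\mathbb R^d$ with $d\ge2$ and basis $e_1,\dots,e_d$. Let $A=\bigoplus_{m\ge0}V^{\otimes m}$ be the free algebra, with its product written as juxtaposition. For a graded subspace $E$ we write $E_m$ for its part of degree $m$. The subscript $\le M$ means that tensors of degree above $M$ are discarded, and $\exp$ and $\log$ are computed with this truncation.

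For $\mathbf x=(x_1,\dots,x_L)\in V^L$, put
$$
\Phi(\mathbf x)=(1+x_1)\cdots(1+x_L),\qquad \operatorname{Sig}(\mathbf x)=\exp(x_1)\cdots\exp(x_L).
$$
The first is Seq2Tens with the identity as static feature map. The second is the signature of the piecewise linear path with increments $x_i$.

**Three subspaces of the free algebra.** Write $[a,b]=ab-ba$ and $a\circ b=\frac12(ab+ba)$. Products of subspaces denote linear spans. We use

- $\mathcal L$, the smallest subspace that contains $V$ and is closed under $[\cdot,\cdot]$, called the *free Lie algebra*;
- $J$, the smallest subspace that contains $V$ and is closed under $\circ$, called the *free special Jordan algebra*;
- $S=\operatorname{span}\{x^k:x\in V,\ k\ge1\}\subset J$, the symmetric tensors of positive degree.

The classical Chen–Chow theorem says that the range of $\operatorname{Sig}_{\le M}$, over real sequences of all lengths, is the group $\exp\mathcal L_{\le M}$ (Friz & Victoir, 2010, Chapter 7).

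**The range in a nutshell.** For Seq2Tens, the role of $\mathcal L$ is played by
$$
\mathfrak g=S\oplus[J,J]\oplus[J,[J,J]].
$$

**Theorem 2.1.** *The space $\mathfrak g$ is the Lie algebra generated by $S$. Let $M\ge1$ and $n=\dim\mathfrak g_{\le M}$.*

1. *The range of $\Phi_{\le M}$ on complex sequences is exactly the group $\exp(\mathfrak g_{\le M}\otimes\mathbb C)$. Sequences of length $2n$ suffice.*
2. *The range on real sequences is a subset of $\exp\mathfrak g_{\le M}$ with non-empty interior.*
3. *The ideal of polynomials in $\mathbf t=(1,\mathbf t_1,\dots,\mathbf t_M)$ that vanish on all features is generated by the functions $\langle\ell,\log\mathbf t\rangle$, where $\ell$ annihilates $\mathfrak g_{\le M}$.*

The proof is in Appendix B. The identities in (3) also hold after any static feature map $\phi:\mathcal X\to V$. They remain complete if the image of $\phi$ has an interior point.

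**Some intuition: determinants.** Let $N$ act on $V^{\otimes m}$ as the sum of the $m$ cyclic rotations. It annihilates commutators, so the Baker–Campbell–Hausdorff formula gives
$$
\frac1m N\,(\log\Phi(\mathbf x))_m=\frac{(-1)^{m-1}}m\sum_{i=1}^L x_i^m. \tag{1}
$$
This is the tensor form of the multiplicativity of the determinant. For $m=2$ the right side is negative semidefinite, so for $M\ge2$ the real range is not the whole group. For every $m$ the right side is symmetric, which gives polynomial identities. In low dimension there are no others.

**Corollary 2.2.** *Let $d\le3$. A truncated series $\mathbf t$ with constant term $1$ is the feature of a complex sequence if and only if $N(\log\mathbf t)_m$ is a symmetric tensor for every $1\le m\le M$. Moreover,*
$$
\dim\mathfrak g_m=d^m-\nu_m+\binom{m+d-1}{m},
$$
*where $\nu_m$ counts the words of length $m$ in $d$ letters up to rotation.*

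For example, in the plane there is no identity below degree four. In degree four there is exactly one, which in the coordinates $u=\log\mathbf t$ reads
$$
u_{1122}+u_{1221}+u_{2211}+u_{2112}=2(u_{1212}+u_{2121}).
$$

The corollary fails for $d\ge4$. The projection of $A$ onto the exterior algebra sends $J$ into $V$, and hence sends $\mathfrak g$ into $V\oplus\Lambda^2V$. Thus no non-zero alternating tensor of degree four lies in $\mathfrak g$, although $N$ annihilates all of them.

**Counting independent features.** By Theorem 2.1, degree $m$ adds exactly $\dim\mathfrak g_m$ algebraically independent features to those of lower degree. For the signature, Witt's formula gives $\dim\mathcal L_m=d^m/m+O(d^{m/2})$. The proportions are complementary.

**Theorem 2.3.** *For every $d\ge2$ there is $\gamma<d$ such that*
$$
\dim\mathfrak g_m=\Big(1-\frac1m\Big)d^m+O(\gamma^m).
$$

| Degree $m$ | 1 | 2 | 3 | 4 | 5 | 6 |
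|---|---|---|---|---|---|---|
| Seq2Tens, $d=2$ | 2 | 4 | 8 | 15 | 30 | 57 |
| Signature, $d=2$ | 2 | 1 | 2 | 3 | 6 | 9 |
| Seq2Tens, $d=3$ | 3 | 9 | 26 | 72 | 213 | 627 |
| Signature, $d=3$ | 3 | 3 | 8 | 18 | 48 | 116 |

*Table 1: New algebraically independent features in each degree.*

**Remark 2.4.** If $f$ is a power series with $f(0)=1$, every homogeneous part of $\log f(x)$ lies in $S$. The lift $x\mapsto f(x)$ therefore produces features in the same group. So $1+x$ has the largest possible complex range among all these lifts, which include those of Király & Oberhauser (2019).

## 3 Recovering the signature from Seq2Tens features

Table 1 might suggest that the signature can be computed from Seq2Tens features, perhaps of a higher order. We now determine how much of it can.

**The common part.** Let $\mathfrak i$ be the ideal of the Lie algebra $\mathfrak g$ generated by the powers $x^k$ with $x\in V$ and $k\ge2$. Put
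$$
\mathfrak r=\mathcal L\cap\mathfrak i,\qquad \mathfrak q=\mathfrak g/\mathfrak i\cong\mathcal L/\mathfrak r.
$$
Since $\log(1+x)\equiv x$ modulo $\mathfrak i$, the Baker–Campbell–Hausdorff formula gives, in every degree,
$$
\log\Phi(\mathbf x)\equiv\log\operatorname{Sig}(\mathbf x)\pmod{\mathfrak i}. \tag{2}
$$
Thus Seq2Tens determines the log-signature modulo $\mathfrak r$, by polynomial formulas.

**Time-embeddings.** Toth et al. add a constant coordinate, which makes the untruncated map injective. With a new letter $e_0$, this gives
$$
\hat\Phi(\mathbf x)=(1+e_0+x_1)\cdots(1+e_0+x_L).
$$
Note that $\hat\Phi_1$ records the length. Even with this coordinate, (2) is all that a fixed order guarantees.

**Theorem 3.1.** *Let $M\ge1$ and $\sigma,\sigma'\in\exp\mathcal L_{\le M}$. The following are equivalent.*

- *(a) $\log\sigma-\log\sigma'\in\mathfrak r_{\le M}$.*
- *(b) There are real sequences with truncated signatures $\sigma$ and $\sigma'$ and with the same $\Phi_{\le M}$.*
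- *(c) There are real sequences with truncated signatures $\sigma$ and $\sigma'$ and with the same $\hat\Phi_{\le M}$.*

**The common part is finite-dimensional.** If the symmetric tensors generated $\mathfrak g$ freely, then $\mathfrak r$ would vanish. The first Lie polynomials in $\mathfrak i$ come from the identity
$$
[x,[x,[x,y]]]=4[x^3,y]-3[x^2,xy+yx]. \tag{3}
$$
In fact, every Lie polynomial of high enough degree lies there.

**Theorem 3.2.** *For every $d\ge2$, the Lie algebra $\mathfrak q$ is finite-dimensional. Let $c(d)$ be its top degree, so that $\mathfrak r_m=\mathcal L_m$ for all $m>c(d)$. Then*

1. *$\mathfrak r_m=0$ for $m\le3$, and $\mathfrak r_4\neq0$;*
2. *$c(2)=3$, and $c(d)\ge d+1$ for all $d$.*

Both theorems are proved in Appendix C.

**Corollary 3.3.** *In every dimension, $\operatorname{Sig}_{\le3}$ is a polynomial function of $\Phi_{\le3}$, while $\operatorname{Sig}_{\le4}$ is not a function of $\hat\Phi_{\le M}$ for any $M$. If a function on real sequences of all lengths factors through a truncation of $\operatorname{Sig}$ and also through a truncation of $\hat\Phi$, then it factors through $\operatorname{Sig}_{\le c(d)}$.*

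*Proof.* The first claim follows from (2) and Theorem 3.2(1). For the others, increase both truncations to a common order $M\ge\max(4,c(d))$ and apply the implication (a)⇒(c) of Theorem 3.1. ∎

No regularity of the function is assumed. In the plane, the information shared by the two representations consists of exactly five numbers, the coordinates of $\log\operatorname{Sig}_{\le3}$.

## 4 Separating depth from order

Toth et al. stack layers in order to compensate for low-rank projections. Section 3 shows that stacking also helps when there is no restriction on the rank, the order or the readout. As in their architecture, a layer evaluates features over expanding windows, and its output is differenced before it enters the next layer.

Let $X$ be the piecewise linear path that starts at $0$ and has increments $x_i$. Put
$$
f(\mathbf x)=\int (X^1)^3\,dX^2=6\,\langle e_1^3e_2,\operatorname{Sig}(\mathbf x)\rangle.
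$$

**Proposition 4.1.** *For every $M$, there are pairs of real sequences with the same $\hat\Phi_{\le M}$ on which $f$ differs by an arbitrarily large amount. On the other hand, two layers of orders $2$ and $4$, with linear static feature maps and a polynomial readout, compute $f$ exactly on all sequences.*

*Proof.* We may assume $M\ge4$. By (3), $\xi=[e_1,[e_1,[e_1,e_2]]]$ lies in $\mathfrak r$. Apply Theorem 3.1 to $\sigma=1$ and $\sigma'=\exp(t\xi)$. The two values of $f$ are $0$ and $6t$.

For the second claim, let $X_i=x_1+\dots+x_i$. The coordinates $e_1e_0$, $e_1$ and $e_2$ of $\hat\Phi(x_1,\dots,x_i)$ have increments $z_i=(X^1_{i-1},x_i^1,x_i^2)$. Now
$$
f(\mathbf x)=\sum_i\int_0^1(X_{i-1}^1+tx_i^1)^3\,x_i^2\,dt
$$
is a linear function of $\sum_i z_i^{\otimes4}$. By (1), it is a linear function of $\log\Phi_{\le4}(\mathbf z)$. ∎

This is consistent with the universality theorem of Toth et al., which assumes a universal static feature map.

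## 5 Related work and Summary

**Related Work.** Améndola et al. (2019) study the varieties of signature tensors, and Lotter & Preiß (2026) study their linear spans for paths with few segments. For one-hot letters, the identities among subsequence counts go back to Chen et al. (1958).

For vector-valued sequences, the product $\prod(1+x_i)$ appears in Király & Oberhauser (2019). Diehl et al. (2023) observe that it is not a character for any graded product on words in the original alphabet. The iterated-sums signature (Diehl et al., 2020) restores the character property by adding a letter for every monomial. The work closest to ours is Bellingeri & Penaguiao (2023), who pose the complex Chen–Chow problem for this larger object and solve it in weight two. There, the candidate Lie algebra is free on $S$ and is known in advance. For Seq2Tens, the task is to identify its image in $A$.

We borrow several algebraic ideas. The Lie algebra $J\oplus[J,J]$ is classical (Jacobson, 1949). Lemma A.2 is a Jordan analogue of the inclusion $[A,A[A,[A,A]]]\subset[A,[A,A]]$ of Feigin & Shoikhet (2007), whose results also yield the case $d=2$ of Proposition A.3. Lemma B.1 adapts the standard generation argument for algebraic groups (Borel, 1991, §2). We also use theorems of Cohn (1954), McCrimmon & Zelmanov (1988), and Zelmanov & Kostrikin (1990), each stated where it is needed. Mashurov & Sartayev (2026) give an explicit projection onto $J$, which can be used to compute the equations of Theorem 2.1 when $d\ge4$.

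**Summary.** Replacing $\exp(x)$ by $1+x$ changes the algebra behind the features from Lie to Jordan. Almost all coordinates become independent, while only a finite-dimensional part of the signature remains exactly computable. These statements concern exact values on sequences of unbounded length, and we make no claim about approximation on a particular data set. We have not determined the inequalities that cut out the real range, nor the value of $c(d)$ for $d\ge3$.

## How to use this appendix

Appendix A identifies $\mathfrak g$ by elementary algebra. Appendix B proves the results of Section 2, and Appendix C those of Section 3. Readers who are interested only in the comparison with the signature can skip Sections B.2 and B.3.

## A Tensors and the free special Jordan algebra

**Commutators and reversal.** Put $C=[A,A]$. Its degree $m$ part is spanned by the differences between a word and its rotations. Hence
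$$
C_m=[V,A_{m-1}]=\ker N|_{A_m},\qquad \dim C_m=d^m-\nu_m,\qquad S\cap C=0.
$$
Let $a\mapsto a^*$ be the linear map that reverses words. It acts as $1$ on $J$ and as $-1$ on $[J,J]$.

**Associators.** Expanding the products gives
$$
(a\circ b)\circ c-a\circ(b\circ c)=\tfrac14[b,[a,c]], \tag{4}
$$
$$
[a,b\circ c]+[b,c\circ a]+[c,a\circ b]=0. \tag{5}
$$
Put $P=[J,[J,J]]$. By (4), $P\subset J\cap C$. In particular, the sum that defines $\mathfrak g$ is direct.

**Lemma A.1.** *We have $[J,J]=[V,J]$ and $P=J\cap C$.*

*Proof.* By (5), $[a\circ b,c]=[a,b\circ c]+[b,c\circ a]$. The first claim follows by induction on the degree of the first entry.

For the second, we show that $Na\equiv ma\pmod P$ for all $a\in J_m$. This suffices, because $N$ annihilates $C$. The case $m=1$ is trivial. Substituting vectors for letters commutes with $N$. So we may enlarge $V$ and assume that $a$ is a Jordan monomial in $m\ge2$ distinct letters $v_1,\dots,v_m$.

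Fix $i$, and write $a=b\circ c$ with $v_i$ occurring in $b$. If $b=b'\circ b''$ with $v_i$ in $b'$, then (4) gives $a\equiv b'\circ(b''\circ c)\pmod P$. Repeating this step, we obtain
$$
a\equiv v_i\circ a_i\pmod P,
$$
where $a_i$ is a Jordan monomial in the other letters.

Hence $Na=N(v_ia_i)$. The terms of $Na$ that begin with $v_i$ therefore sum to $v_ia_i$, and those that end with $v_i$ sum to $a_iv_i$. Summing over $i$,
$$
Na=\sum_i v_ia_i=\sum_i a_iv_i=\sum_i v_i\circ a_i\equiv ma\pmod P.\qquad∎
$$

**Lemma A.2.** *We have $[J,J\circ P]\subset[J,P]$.*

*Proof.* For $a_0,\dots,a_4\in J$, put
$$
R=a_1\circ[a_2,[a_3,a_4]]\in J,\qquad F(a_0,\dots,a_4)=[a_0,R]\bmod[J,P].
$$
We must show that $F=0$.

Modulo $C$ we have $R\equiv[a_1,a_2][a_3,a_4]$. So, modulo $C$, the element $R$ changes sign under the permutations $(1\,2)$ and $(3\,4)$ of its arguments, and is unchanged by $(1\,3)(2\,4)$. By Lemma A.1, the same holds modulo $P$. Therefore $F$ has these three symmetries.

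Next let $u=[a_2,[a_3,a_4]]\in P$. By (5),
$$
[a_0,a_1\circ u]+[a_1,a_0\circ u]=[a_0\circ a_1,u]\in[J,P].
$$
So $F$ also changes sign under $(0\,1)$.

These four permutations generate the symmetric group on $\{0,\dots,4\}$, and each acts on $F$ by its sign. Thus $F$ is alternating. The Jacobi identity in $a_2,a_3,a_4$ now gives $3F=0$. ∎

**Proposition A.3.** *The Lie algebra generated by $S$ is $\mathfrak g$. Moreover, $[J,\mathfrak g]\subset\mathfrak g$.*

*Proof.* Since $P\subset J$, the Lie algebra generated by $J$ is $\mathfrak s=J\oplus[J,J]$. Write $\mathfrak s^1=\mathfrak s$ and $\mathfrak s^{k+1}=[\mathfrak s,\mathfrak s^k]$. Then
$$
\mathfrak s^2=[J,\mathfrak s]=[J,J]\oplus P,\qquad \mathfrak g=S\oplus\mathfrak s^2.
$$
This shows that $\mathfrak g$ is a Lie algebra and that $[J,\mathfrak g]\subset\mathfrak g$. It remains to generate $\mathfrak s^2$ from $S$.

By (4), $Z=P+J\circ P$ is an ideal of $(J,\circ)$, and $J/Z$ is commutative and associative. This quotient is generated by $V$, so by polarization it is spanned by powers of vectors. Thus $J=S+Z$. By Lemma A.2,
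$$
[J,Z]\subset[J,P]\subset\mathfrak s^3.
$$

The associated graded Lie algebra $\bigoplus_k\mathfrak s^k/\mathfrak s^{k+1}$ is generated by the image of $J$ in $\mathfrak s/\mathfrak s^2$. The image of $Z$ commutes with these generators, so it is central. For $k\ge2$, the space $\mathfrak s^k$ is therefore spanned, modulo $\mathfrak s^{k+1}$, by brackets of $k$ elements of $S$.

All these subspaces are graded, and $\mathfrak s^k$ vanishes in degrees below $k$. Iterating in each fixed degree shows that $\mathfrak s^2$ is spanned by brackets of elements of $S$. ∎

## B A Chen–Chow theorem for sequences of arbitrary length

### B.1 Proof of Theorem 2.1

Let $\mathcal N$ be a finite-dimensional nilpotent real associative algebra. We use the standard fact that the Zariski closed subgroups of $1+\mathcal N_{\mathbb C}$ are the exponentials of the Lie subalgebras of $\mathcal N_{\mathbb C}$.

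**Lemma B.1.** *Let $\psi:V\to1+\mathcal N$ be polynomial. Put $\tau=\psi(0)$ and $\psi_L(\mathbf x)=\psi(x_1)\cdots\psi(x_L)$.*

1. *There is a Lie subalgebra $\mathfrak w\subset\mathcal N$, containing every $\log(\psi(x)\tau^{-1})$, such that for all large $L$ the set $\psi_L(V^L)$ is a subset of $\exp(\mathfrak w)\tau^L$ with non-empty interior.*
2. *If $\tau=1$, then $\mathfrak w$ is generated by $\log\psi(V)$. In this case $\psi_{2n}(V_{\mathbb C}^{2n})=\exp\mathfrak w_{\mathbb C}$ for $n=\dim\mathfrak w$.*

*Proof.* Let $W_L$ be the Zariski closure of $\psi_L(V_{\mathbb C}^L)\tau^{-L}$. It is irreducible and contains $1$. Taking the last entry to be zero shows that $W_L\subset W_{L+1}$. By dimension, $W_L$ equals a fixed variety $W$ for all large $L$.

For such $L$, concatenation gives
$$
W\cdot\tau^LW\tau^{-L}\subset W_{2L}=W.
$$
Thus $\tau^LW\tau^{-L}\subset W$. Equality holds because both sides are closed, irreducible and of the same dimension. Hence $wW\subset W$ for every $w\in W$, and equality holds for the same reason.

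So $W$ is a closed subgroup. It is stable under complex conjugation, which gives $W=\exp\mathfrak w_{\mathbb C}$ for a real Lie algebra $\mathfrak w$. The map $\psi_L\tau^{-L}$ is dominant onto $W$. Its differential is therefore surjective on a non-empty Zariski open set, and in particular at a real point. This proves (1).

Now let $\tau=1$. The exponential of the complex Lie algebra generated by $\log\psi(V)$ is a closed group that contains every $W_L$. This identifies $\mathfrak w$. Since $W_{L+1}$ is the closure of $W_L\,\psi(V_{\mathbb C})$, the dimensions increase strictly until the chain becomes constant. So $W_n=W$, and the image of $\psi_n$ contains a dense open set $O\subset W$. For each $w\in W$, the sets $O$ and $wO^{-1}$ meet. Hence $W=OO$. ∎

*Proof of Theorem 2.1.* Apply the lemma to $\psi(x)=1+x$ in the truncated algebra. Rescaling $x$ separates the homogeneous parts of $\log(1+x)$, so these logarithms span $S_{\le M}$. By Proposition A.3, $\mathfrak w=\mathfrak g_{\le M}$. This gives (1) and (2).

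The logarithm is a polynomial change of coordinates with polynomial inverse. In the new coordinates, the range is Zariski dense in the linear space $\mathfrak g_{\le M}$, whose ideal is generated by linear forms. This gives (3). ∎

### B.2 Proof of Corollary 2.2

Let $H$ be the space of elements without constant term that are fixed by reversal, and put $\delta_m=\dim(H_m/J_m)$. We have $C=[V,A]$, and $[v,a]^*=-[v,a^*]$ for $v\in V$. Splitting $C$ into eigenspaces of reversal and using Lemma A.1 gives
$$
S\oplus C=S\oplus[V,H]\oplus(H\cap C),\qquad \mathfrak g=S\oplus[V,J]\oplus(J\cap C).
$$
Consequently,
$$
0\le d^m-\nu_m+\binom{m+d-1}{m}-\dim\mathfrak g_m\le d\,\delta_{m-1}+\delta_m. \tag{6}
$$

Cohn (1954) proved that $J=H$ when $d\le3$. In this case $\mathfrak g=S\oplus C$. Since $N/m$ is a projection with kernel $C_m$ that fixes $S_m$, a tensor $a\in A_m$ lies in $S\oplus C$ exactly when $Na$ is symmetric. Theorem 2.1 and (6) give the corollary. ∎

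### B.3 Proof of Theorem 2.3

We have $\nu_m=d^m/m+O(d^{m/2})$. By (6), it suffices to prove that $\delta_m=O(\gamma^m)$ for some $\gamma<d$. We deduce this from the existence of hermitian ideals.

> **Theorem** (McCrimmon & Zelmanov, 1988). The free special Jordan algebra on a countably infinite alphabet has a non-zero ideal $I$, stable under substitution of Jordan polynomials for the letters, such that $a_1\cdots a_n+a_n\cdots a_1\in I$ for all $n\ge1$ and all $a_1,\dots,a_n\in I$.

Take $e_1,\dots,e_d$ among the letters. The substitution that sends the $i$th letter to $e_1e_2^ie_1$ is injective, so this ideal meets $J$ non-trivially. From now on, $I$ denotes its intersection with $J$. Write $\langle I\rangle$ for the span of the non-empty products of elements of $I$. Then $b+b^*\in J$ for every $b\in\langle I\rangle$.

**Step 1: $A$ is spanned by products of at most $d+1$ elements of $J$.** Let $B_n$ be the span of the products of at most $n$ such elements. Since $ab+ba\in J$ for $a,b\in J$, a product $a_1\cdots a_n$ is alternating modulo $B_{n-1}$. Polarizing $a^2a\in J$ gives
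$$
(a\circ b)c\equiv a(b\circ c)+b(c\circ a)\pmod J.
$$
Modulo $B_{n-1}$, this lowers the degree of one factor at the expense of the next. Working from left to right, we reduce to products with $a_1,\dots,a_{n-1}\in V$. If $n-1>d$, these vanish modulo $B_{n-1}$ by alternation. Hence $A=B_{d+1}$.

**Step 2: $\langle I\rangle$ contains a non-zero two-sided ideal of $A$.** For a non-zero ideal $K$ of $J$, put $K'=\operatorname{span}\{aba:a,b\in K\}$. This space is non-zero because $A$ has no zero divisors. We use the identities
$$
\begin{aligned}
aba&=2a\circ(a\circ b)-a^2\circ b,\\
c\circ(aba)&=(c\circ a)ba+ab(c\circ a)-a(c\circ b)a,\\
ca^2&=2(c\circ a)a-aca.
\end{aligned}
$$
The first shows that $K'$ lies in the span of the squares of elements of $K$. It also shows that $aca\in K$ for $a\in K$ and $c\in J$. The second shows that $K'$ is an ideal of $J$. The third then gives $J\langle K'\rangle\subset\langle K\rangle$, and by reversal $\langle K'\rangle J\subset\langle K\rangle$.

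Apply $K\mapsto K'$ to $I$ a total of $2d+2$ times, and take $u\ne0$ in the result. By Step 1, $AuA\subset\langle I\rangle$.

**Step 3: counting words.** Since $J$ is graded, the property that $b+b^*\in J$ for all $b\in AuA$ persists when $u$ is replaced by a non-zero homogeneous component, say of degree $k$. So $b\mapsto b+b^*$ maps $(A/AuA)_m$ onto $H_m/J_m$.

The quotient $A/AuA$ is spanned by the words that do not contain the lexicographically largest word of $u$ as a contiguous subword. Cutting a word into blocks of length $k$ gives
$$
\delta_m\le d^k(d^k-1)^{m/k}.\qquad∎
$$

## C Comparing Seq2Tens with the signature

### C.1 Proof of Theorem 3.1

Setting $e_0=0$ shows that (c) implies (b). Equation (2) shows that (b) implies (a). We prove that (a) implies (c), truncating everything at degree $M$.

Apply Lemma B.1 to
$$
\psi(x)=(1+e_0+x,\ \exp x),\qquad \tau=(1+e_0,\ 1),
$$
so that $\psi_L=(\hat\Phi,\operatorname{Sig})$. Let $\theta$ be the algebra homomorphism with $\theta(x)=x(1+e_0)^{-1}$ for $x\in V$. Then
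$$
\log(\psi(x)\tau^{-1})=(\theta\log(1+x),\ x).
$$
Rescaling $x$ shows that $\mathfrak w$ contains $(\theta\times\mathrm{id})(\mathfrak h)$, where $\mathfrak h\subset\mathfrak g\times\mathcal L$ is the Lie algebra generated by the pairs $(x,x)$ and $(x^k,0)$ with $k\ge2$.

The algebra $\mathfrak h$ projects onto $\mathfrak g$. So $\{\eta:(\eta,0)\in\mathfrak h\}$ is an ideal of $\mathfrak g$, and it contains $\mathfrak i$. Also $(\xi,\xi)\in\mathfrak h$ for all $\xi\in\mathcal L$. Subtracting, we find
$$
(0,\xi)\in\mathfrak w\qquad\text{for all }\xi\in\mathfrak r.
$$

Choose a real sequence $\mathbf y$ such that $\psi_L(\mathbf y)$ is an interior point of $\psi_L(V^L)$ in $\exp(\mathfrak w)\tau^L$. For every small $\xi\in\mathfrak r$, there is then a real sequence $\mathbf y'$ with $\psi_L(\mathbf y')=(1,e^\xi)\,\psi_L(\mathbf y)$. That is,
$$
\hat\Phi(\mathbf y')=\hat\Phi(\mathbf y),\qquad \operatorname{Sig}(\mathbf y')=e^\xi\operatorname{Sig}(\mathbf y).
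$$

Let $\Gamma$ be the set of pairs $(\sigma,\sigma')$ that satisfy (c). It is closed under multiplication, by concatenating sequences. It contains the diagonal, by the classical Chen–Chow theorem. Multiplying the pair just found on the right by $(\operatorname{Sig}(\mathbf y)^{-1},\operatorname{Sig}(\mathbf y)^{-1})$ gives $(1,e^\xi)\in\Gamma$ for small $\xi\in\mathfrak r$. Taking powers extends this to all $\xi\in\mathfrak r$.

Hence $\Gamma$ contains every pair $(\sigma,e^\xi\sigma)$ with $\xi\in\mathfrak r$. Since $\mathfrak r$ is an ideal of $\mathcal L$, these are exactly the pairs in (a). ∎

### C.2 Sandwich elements

Write $D_a=[a,\cdot]$. An element $a$ of a real Lie algebra is called a *sandwich* if $D_a^2=0$.

> **Theorem** (Zelmanov & Kostrikin, 1990; see Cohen et al., 2001, Lemma 4.2). A real Lie algebra generated by finitely many sandwiches is finite-dimensional.

**Lemma C.1.** *For all $x,y\in V$, we have $D_x^4=0$ on $\mathfrak q$, and $[x,[x,y]]$ is a sandwich in $\mathfrak q$.*

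*Proof.* Left and right multiplication by any $a\in A$ are commuting operators $\lambda$ and $\rho$, and $D_{a^k}=\lambda^k-\rho^k$. Since $(\lambda-\rho)^2=4(\lambda^2+\lambda\rho+\rho^2)-3(\lambda+\rho)^2$, we obtain
$$
D_a^4=4D_aD_{a^3}-3D_{a^2}^2. \tag{7}
$$
Taking $a=x$ gives $D_x^4\,\mathfrak g\subset\mathfrak i$, which is the first claim.

Now take $a=sx^2+y$ in (7), and compare coefficients of $s^2$. On the left we get a sum of products of $D_y$ and $D_{x^2}$. Each product contains $D_{x^2}$, so the sum maps $\mathfrak g$ into $\mathfrak i$. On the right we get
$$
4D_yD_p+4D_{x^2}D_q-3D_{x^4}D_{y^2}-3D_{y^2}D_{x^4}-3D_r^2, \tag{8}
$$
where
$$
p=x^4y+x^2yx^2+yx^4,\qquad q=x^2y^2+yx^2y+y^2x^2,\qquad r=x^2y+yx^2.
$$
We check that the first four terms of (8) map $\mathfrak g$ into $\mathfrak i$. For the third and fourth, this is immediate.

For the second, note that $q\in J$, because it is the coefficient of $s$ in $a^3$. Proposition A.3 gives $D_q\,\mathfrak g\subset\mathfrak g$, and $D_{x^2}$ maps this into $\mathfrak i$.

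For the first, it suffices to show that $p\in\mathfrak i$. Put $h_k=\sum_{i=0}^kx^iyx^{k-i}\in S_{k+1}$. The five elements $D_x^jh_{4-j}$ with $0\le j\le4$ lie in $\mathfrak i$; for $j=4$ this uses the first claim. With $\lambda$ and $\rho$ now denoting multiplication by $x$, these elements are obtained by applying to $y$ the forms
$$
(\lambda-\rho)^j\sum_{i=0}^{4-j}\lambda^i\rho^{4-j-i}.
$$
The $j$th form vanishes to order exactly $j$ on $\lambda=\rho$. So the five forms are a basis of the binary quartics, and $p=(\lambda^4+\lambda^2\rho^2+\rho^4)y$ lies in $\mathfrak i$.

We conclude that $D_r^2\,\mathfrak g\subset\mathfrak i$. Finally, $r=\frac23h_2+\frac13[x,[x,y]]$ and $h_2\in\mathfrak i$, which proves the second claim. ∎

### C.3 Proof of Theorem 3.2

**Finite dimension.** The graded Lie algebra $\mathfrak q$ is generated by $V$. By Lemma C.1, the maps $\exp(D_x)$ with $x\in V$ are automorphisms of $\mathfrak q$. Let $\mathcal E$ be the group they generate. A subspace that is invariant under $\mathcal E$ is invariant under every $D_x$, as one sees by rescaling $x$. Such a subspace is therefore an ideal. This has two consequences.

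First, the orbit $\mathcal EV$ spans $\mathfrak q$. So $\mathfrak q$ is spanned by elements $b$ with $D_b^4=0$.

Second, the elements $[x,[x,y]]$ span $\mathcal L_3$. Indeed, modulo their span $[x,[y,z]]$ is alternating, and so it vanishes by the Jacobi identity. Their orbits thus span the ideal $\mathfrak n=\bigoplus_{m\ge3}\mathfrak q_m$. By Lemma C.1, $\mathfrak n$ is spanned by sandwiches.

The space $\mathfrak n/[\mathfrak n,\mathfrak n]$ is a module over the finite-dimensional Lie algebra $\mathfrak q/\mathfrak n$, and it is generated by $\mathfrak q_3$. Choose $b_1,\dots,b_k\in\mathcal EV$ that give a basis of $\mathfrak q/\mathfrak n$. By the Poincaré–Birkhoff–Witt theorem, the module is spanned by
$$
D_{b_1}^{i_1}\cdots D_{b_k}^{i_k}\,\mathfrak q_3,\qquad 0\le i_1,\dots,i_k\le3.
$$
So it is finite-dimensional. Since $\mathfrak n$ is positively graded, $\mathfrak n$ is then finitely generated as a Lie algebra.

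Each generator is a finite linear combination of sandwiches in $\mathfrak n$, so finitely many sandwiches generate $\mathfrak n$. By the theorem of Zelmanov and Kostrikin, $\mathfrak n$ is finite-dimensional, and hence so is $\mathfrak q$.

**Low degrees.** We have $\mathfrak i_1=0$, $\mathfrak i_2=S_2$ and $\mathfrak i_3=S_3+[V,S_2]$. Reversal fixes $\mathcal L_3$ and $S_3$, and acts as $-1$ on $[V,S_2]$. So for $m=2,3$ we get $\mathfrak r_m\subset S\cap C=0$. Identity (3) shows that $\mathfrak r_4\neq0$.

**The plane.** Let $d=2$ and $\omega=[e_1,e_2]$. The space $\mathcal L_4$ is spanned by the elements $D_uD_v\,\omega$ with $u,v\in V$. These are symmetric in $u$ and $v$, because $[u,v]$ is a multiple of $\omega$. So $\mathcal L_4$ is spanned by the elements $D_x^2\,\omega$. Since $D_x^3y=\det(x,y)\,D_x^2\,\omega$, identity (3) gives $\mathfrak q_4=0$. As $\mathfrak q$ is generated in degree one and $\mathfrak q_3\cong\mathcal L_3\ne0$, we obtain $c(2)=3$.

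**The lower bound.** Let $m=d+1$. The space $\mathfrak i_m$ is spanned by brackets of $k\le m-1$ homogeneous elements of $S$. Reversal acts on such a bracket as $(-1)^{k-1}$, and on $\mathcal L_m$ as $(-1)^{m-1}$. Hence $\mathfrak r_m$ lies in the span of the brackets with $k\le m-2=d-1$.

By Pieri's rule, every irreducible $GL(V)$-module in this span has a Young diagram with at most $d-1$ rows. But for $m\ge3$, the space $\mathcal L_m$ contains the irreducible module of shape $(2,1^{m-2})$ (Klyachko, 1974), and this shape has $d$ rows. So $\mathfrak r_m\ne\mathcal L_m$, and $c(d)\ge d+1$. ∎
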